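\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bD}{{\bf D}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bz}{{\bf z}}
\newcommand{\eX}{{\cal X}}
\newcommand{\eM}{{\cal M}}
\newcommand{\eG}{{\cal G}}
\newcommand{\eF}{{\cal F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\RTU}{R_{\rm TU}}
\newcommand{\mTU}{\mu_{\rm TU}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{The Rate of Totally Unimodular Slepian-Wolf Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the best rate of Slepian-Wolf codes that are linear over the reals and have a totally unimodular encoding matrix, so that maximum likelihood decoding is a linear program. For a binary source $Y$ with side information $X$, this rate depends on the side information only through the Bhattacharyya coefficient $B=\sum_x\sqrt{p(x,0)p(x,1)}$. It exceeds $H(Y|X)$ whenever $0<H(Y|X)<H(Y)$, and it equals $B\log(2\pi\e\operatorname{Var}(Y)/B)+o(B)$ as $B\to0$. For a uniform bit observed with crossover probability $p$, the rate is thus of order $\sqrt p\log(1/p)$, in place of $p\log(1/p)$. The converse holds for every decoder, even if a vanishing fraction of the symbols may be wrong.
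\end{abstract}

\section{Introduction}

By the theorem of Slepian and Wolf~\cite{SW}, a source $Y$ can be conveyed at rate $H(Y|X)$ to a receiver who holds a correlated source $X$, although the encoder never sees $X$. Dey, Jaggi and Langberg~\cite{DJL} showed that an encoder which is linear over $\mathbb R$ suffices. Their decoder solves an integer program (IP). They pointed to totally unimodular (TU) matrices as a class for which such programs are tractable, and they closed with the hope of finding encoding matrices for which the IP is equivalent to a linear program (LP).

In this work we ask what takes the place of $H(Y|X)$ when the encoding matrix must be TU. For binary $Y$, we show that the optimal rate is a function of the law of $Y$ and the Bhattacharyya coefficient $B$ alone. Two kinds of side information with the same $B$ are therefore equally useful, however different their conditional entropies. We give a variational formula for this function and find its first two terms for small $B$.

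The loss can be large. Suppose $Y$ is a uniform bit and $X$ differs from it with probability $p$. The best TU code then needs $(1+o(1))/(2\sqrt p)$ times the Slepian-Wolf rate as $p\to0$. At $p=10^{-3}$ it needs between $0.11$ and $0.23$ bits per symbol, while $H(Y|X)<0.012$.

The converse has two parts. First, a reliable TU code can be turned into the incidence matrix of a graph by adding a negligible number of measurements. Second, after a negligible number of further measurements, the non-backtracking walks of this graph grow at rate at most $1/B+o(1)$. For the second part we show that many disjoint paths whose reversal raises the likelihood already prevent decoding. We never have to close these paths into cycles. This lets us treat arbitrary graphs and asymmetric sources.

Section~\ref{sec:back} reviews earlier work and the tools we need. Section~\ref{sec:model} defines the codes and states the results. The structure of reliable TU codes is established in Section~\ref{sec:structure}, and the rate formula in Section~\ref{sec:main}. The formula is evaluated in Section~\ref{sec:asym}. Section~\ref{sec:gap} treats the number of measurements and the gap to $H(Y|X)$, and Section~\ref{sec:conc} concludes.

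\section{Background and Definitions}\label{sec:back}

\subsection{Real Slepian-Wolf codes}

\noindent{\bf Problem Statement:} The pairs $(X_j,Y_j)$, $j=1,\ldots,n$, are i.i.d.\ with law $p(x,y)$ on $\eX\times\{0,1\}$, where $\eX$ is finite. We keep the names used in~\cite{DJL}. Yvonne holds $\bY=(Y_1,\ldots,Y_n)^T$ and sends a message to Zorba, who holds $\bX$ and must recover $\bY$. Entropies are in bits, and $\log$ is the binary logarithm. Put
\[
q=\Pr\{Y=1\},\qquad \sigma^2=q(1-q),\qquad B=\sum_{x}\sqrt{p(x,0)p(x,1)}\le\sigma .
\]
We assume throughout that $B>0$, which is the same as $H(Y|X)>0$. Let $\eX_0$ be the set of $x$ with $p(x,0)p(x,1)>0$, and let $\ell(x)=\ln(p(x,0)/p(x,1))$ on $\eX_0$.

In~\cite{DJL}, Yvonne sends a quantized version of $\bD\bY$, where $\bD$ is a random matrix with about $2nH(Y|X)/\log n$ rows. Its entries may be taken to be $\pm1$. Each row costs about $\frac12\log n$ bits, so the rate approaches $H(Y|X)$. The quantization step tends to zero. For an integer matrix it therefore loses nothing within the range of the quantizer, and we work with $\bD\bY$ itself.

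\subsection{Totally unimodular matrices}

A matrix is TU if all its square subdeterminants lie in $\{0,\pm1\}$. For such a matrix, every polytope $\{\by\in[0,1]^n:\bD\by=\bu\}$ with integer $\bu$ has integer vertices~\cite{Schrijver}.

Up to row operations, no other real matrix has integral polytopes for all $\bu\in\bD\{0,1\}^n$. To see this classical fact, let $\bz\in\ker\bD$ have minimal support and $\|\bz\|_\infty=1$, and let $\by$ be the indicator of its negative entries. The segment $[\by,\by+\bz]$ is an edge of the polytope through $\by$, so integrality forces $\bz\in\{0,\pm1\}^n$. By Tutte's description of regular subspaces, $\ker\bD$ is then the kernel of a TU matrix.

We use basic matroid theory~\cite{Oxley}. The column matroid of a TU matrix is regular, and hence binary. Each of its circuits is the support of a $\{0,\pm1\}$ vector in the kernel. If it is the cycle matroid of a graph, then the kernel equals that of the incidence matrix of some orientation of the graph. For a matroid with ground set $E$ and rank function $r$, let $\kappa(S)=r(S)+r(E\setminus S)-r(E)$. This function is invariant under duality. We need Seymour's theorem in its internally $4$-connected form.

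\begin{theorem}{\cite{Seymour,Oxley}}\label{thm:seymour}
Suppose a regular matroid has no partition $(S,T)$ with $\kappa(S)\le2$ and $|S|,|T|\ge2^{\kappa(S)}$. Then it is graphic, cographic, or isomorphic to the rank-$5$ matroid $R_{10}$.
\end{theorem}

\subsection{Codes from graphs}

Our graphs are finite and simple, each edge has a reference orientation, and isolated vertices are discarded. Walks, paths and cycles may traverse an edge in either direction. We write $\bD_G$ for the signed vertex-edge incidence matrix of $G=(V,E)$, which is TU, and $d_v$ for the degree of $v$. A walk is {\em non-backtracking} if it never uses an edge twice in succession. Let $a_k(G)$ be the number of such walks of length $k$, and let $\lambda(G)=\lim_k a_k(G)^{1/k}$.

\begin{theorem}{\cite{AHL}}\label{thm:ahl}
If $G$ has $n$ edges and minimum degree at least $2$, then
\[
\lambda(G)\ \ge\ \prod_v(d_v-1)^{d_v/2n}\ \ge\ \frac{2n}{|V|}-1 .
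\]
\end{theorem}

The closest earlier results concern incidence matrices over finite fields. For cycle codes of $d$-regular graphs on the binary symmetric channel, the best threshold is given by $2\sqrt{p(1-p)}\,(d-1)=1$. The converse is due to Decreusefond and Z\'emor~\cite{DZ}, and the first matching constructions to Tillich and Z\'emor~\cite{TZ}. Nelson and van Zwam~\cite{NZ} extended the converse to irregular graphs by means of $\lambda(G)$ and Theorem~\ref{thm:ahl}. Larger fields are studied in~\cite{Apte}. Kashyap~\cite{Kashyap} brought Seymour's theorem into coding theory, and Geelen, Gerards and Whittle~\cite{GGW} proposed that graphs should govern the thresholds of minor-closed classes of binary codes. We borrow this outlook.

Two things change over $\mathbb R$. A cycle can cause an error only if the source bits on it have a particular pattern. More importantly, the rank of the matrix no longer determines the rate, because the cost of a measurement depends on its distribution.

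A Bhattacharyya threshold also occurs in the planted matching problem. The converse of Ding, Wu, Xu and Yang~\cite{DWXY} finds many disjoint augmenting paths, and then uses the randomness of the graph to join them into cycles. We also start from disjoint paths. Our graph is chosen by the code designer, and Lemma~\ref{lem:flip} takes the place of the joining step.

\section{TU Code Model}\label{sec:model}

\noindent{\bf TU Encoder:} Yvonne sends $\bU=\bD\bY$ losslessly, where $\bD$ is a TU matrix with $n$ columns. The {\em rate} is $H(\bU)/n$, which is within $1/n$ of the least expected number of bits per symbol of a prefix code for $\bU$. As in~\cite{DJL}, there is no further binning of $\bU$. Such binning would make the question empty, since one could take $\bD={\bf I}$.

\noindent{\bf TU Decoder:} Zorba solves the LP
\begin{equation}\label{eq:lp}
\min\sum_{j:X_j\in\eX_0}\ell(X_j)y_j\quad\mbox{subject to}\quad\bD\by=\bU,\quad\by\in[0,1]^n,
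\end{equation}
with $y_j$ fixed to its only possible value when $X_j\notin\eX_0$. An error occurs unless $\bY$ is the unique optimum. Since the vertices are integral, this is maximum a posteriori decoding.

A sequence $(\bD_n)$ of TU codes is {\em reliable} if its probability of error tends to zero. Let $\RTU$ and $\mTU$ be the infima of $\limsup H(\bD_n\bY)/n$ and of $\limsup\rank(\bD_n)/n$ over reliable sequences. Our lower bounds need only that the {\em equivocation} is small:
\begin{equation}\label{eq:equiv}
H(\bY\,|\,\bX,\bD_n\bY)=o(n).
\end{equation}
By Fano's inequality, this holds if any decoder has a vanishing expected fraction of symbol errors, even with the help of $o(n)$ arbitrary extra bits from Yvonne.

For a graph $G$ with at least one edge, let $R_q(G)=H(\bD_G\bY)/|E|$, where the edges carry i.i.d.\ Bernoulli$(q)$ bits. Let $\eG_g(B)$ be the class of such graphs with girth at least $g$ and $\lambda(G)\le1/B+1/g$. These classes decrease with $g$, so we may define
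\[
\Phi_q(B)=\lim_{g\to\infty}\ \inf_{G\in\eG_g(B)}R_q(G).
\]
Our first result identifies this quantity as the optimal rate.

\begin{theorem}\label{thm:main}
For every source, $\RTU=\Phi_q(B)$. In particular, $\RTU$ is unchanged if $X$ is replaced by the output of an erasure channel with input $Y$ and erasure probability $B/\sigma$.
\end{theorem}

We next evaluate $\Phi_q$. Let $d=1+\lfloor1/B\rfloor$, and let $H_k$ be the entropy of the Binomial$(k,1/2)$ law.

\begin{theorem}\label{thm:asym}
For fixed $q\in(0,1)$ and $B\to0$,
\[
\Phi_q(B)=B\log\frac{2\pi\e\sigma^2}{B}+o(B).
\]
Also, $H_d/d\le\Phi_{1/2}(B)\le2H_d/d$ for every $B\in(0,1/2]$.
\end{theorem}

The figures in the introduction follow by taking $q=1/2$ and $B=\sqrt{p(1-p)}$.

Whereas the codes of~\cite{DJL} have $O(n/\log n)$ rows, TU codes need linearly many. They also miss the Slepian-Wolf limit whenever the side information is of any use.

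\begin{theorem}\label{thm:gap}
We have $2B/(1+B)\le\mTU\le2/d$, and these bounds coincide when $1/B$ is an integer. If $X$ and $Y$ are dependent, then $\RTU>H(Y|X)$.
\end{theorem}

All the converses rest on a description of the codes that satisfy (\ref{eq:equiv}). Call a graph $G$ with edge set $\{1,\ldots,n\}$ an {\em $\epsilon$-refinement} of $\bD$ if
\[
\ker\bD_G\subseteq\ker\bD\qquad\mbox{and}\qquad\rank\bD_G\le\rank\bD+\epsilon n .
\]

\begin{theorem}\label{thm:structure}
Let $(\bD_n)$ be TU matrices satisfying (\ref{eq:equiv}). For every $\epsilon>0$ and $g\ge3$, and all sufficiently large $n$, the matrix $\bD_n$ has an $\epsilon$-refinement in $\eG_g(B)$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:structure}}\label{sec:structure}

Lemmas~\ref{lem:piece} and~\ref{lem:graph} reduce the problem to graphs. Lemmas~\ref{lem:flip} and~\ref{lem:paths} then control $\lambda(G)$. We begin with the cost of a refinement.

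\begin{lemma}\label{lem:cost}
If $G$ is an $\epsilon$-refinement of $\bD$, then the equivocation of $\bD_G$ is at most that of $\bD$, and
\[
H(\bD_G\bY)\le H(\bD\bY)+n\epsilon\log(1+2/\epsilon).
\]
\end{lemma}
\pf The row space of $\bD_G$ is spanned by that of $\bD$ together with some $t\le\epsilon n$ rows of $\bD_G$. In particular $\bD_G\bY$ determines $\bD\bY$. The measurement at $v$ takes at most $d_v+1$ values, and $\sum_vd_v=2n$. By concavity the $t$ extra measurements have entropy at most $t\log(1+2n/t)$, which increases with $t$. \qed

We use two operations on graphs. To {\em split to degree $\Delta$} is to replace each vertex $v$ by $\lceil d_v/\Delta\rceil$ vertices of degree at most $\Delta$, which share out its edges. This gives a $(2/\Delta)$-refinement. To {\em detach} an edge is to replace it by an isolated edge. This amounts to sending its bit uncoded, so it adds at most one to the rank and at most one bit to the entropy. Neither operation decreases the girth or increases $\lambda$.

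\medskip\noindent{\bf Reduction to graphs:}

\begin{lemma}\label{lem:piece}
Let $\eM$ be a regular matroid on $E$ whose circuits all have at least $g\ge3$ elements. Suppose it has no partition $(S,T)$ with $\kappa(S)\le2$ and $|S|,|T|\ge g$. Then $\eM$ is graphic, or $|E|-r(E)\le5|E|/g$.
\end{lemma}
\pf Let $r^*$ be the rank function of the dual $\eM^*$. We may assume that $r^*(E)=|E|-r(E)$ is positive. Let $\eM'$ be the simplification of $\eM^*$.

Suppose $\eM'$ has a partition $(S',T')$ with $\kappa(S')=j\le2$ and $|S'|,|T'|\ge2^j$. Extend it to a partition $(S,T)$ of $E$, by keeping each parallel class of $\eM^*$ together and placing the loops arbitrarily. Then $\kappa(S)=j$. So one side, say $S$, has fewer than $g$ elements and is independent in $\eM$. Hence
\[
r^*(S)=|S|+r(T)-r(E)=\kappa(S)=j .
\]
A simple binary matroid of rank $j$ has at most $2^j-1$ elements, which contradicts $|S'|\ge2^j$.

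Theorem~\ref{thm:seymour} thus applies to $\eM'$. Adding loops and parallel elements preserves both the graphic and the cographic class. If $\eM'$ is cographic, then $\eM$ is graphic. If $\eM'$ is graphic, then $\eM^*$ is the cycle matroid of a connected multigraph in which every cut has at least $g$ edges. This multigraph has at most $2|E|/g$ vertices, so $r^*(E)\le2|E|/g$. If $\eM'\cong R_{10}$, then $r^*(E)=5$, and $|E|\ge g$ because $\eM$ has a circuit. \qed

\begin{lemma}\label{lem:graph}
Let $(\bD_n)$ be TU matrices satisfying (\ref{eq:equiv}). For every $g\ge3$ and all large $n$, the matrix $\bD_n$ has an $(8/g)$-refinement of girth at least $g$.
\end{lemma}
\pf Write $\bD=\bD_n$. Take a maximal family $C_1,\ldots,C_t$ of disjoint circuits with fewer than $g$ elements each, and let $F$ be their union. Revealing each $\bD_{C_i}\bY_{C_i}$ and all bits outside $F$ gives
\[
H(\bY|\bX,\bD\bY)\ge\sum_iH(\bY_{C_i}\,|\,\bX_{C_i},\bD_{C_i}\bY_{C_i}).
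\]
Fix $x_0\in\eX_0$ and let $p_0=\min_yp(x_0,y)$. Each $C_i$ supports a $\pm1$ kernel vector. The indicators of its positive and of its negative entries have the same image under $\bD_{C_i}$. Each of these two words occurs together with $\bX_{C_i}=(x_0,\ldots,x_0)$ with probability at least $p_0^g$. So every summand is at least $2p_0^g$. Therefore $t=o(n)$, and $|F|\le n/g$ for large $n$.

Start with the complement of $F$ as a single part. Whenever a part $E'$ has a partition $(S,T)$ with $|S|,|T|\ge g$ and $r(S)+r(T)\le r(E')+2$, replace it by $S$ and $T$. This happens at most $n/g$ times. The final parts $E_i$ thus satisfy
\[
\sum_ir(E_i)\le\rank\bD+2n/g,
\]
and Lemma~\ref{lem:piece} applies to each of them.

For each graphic part, take a graph whose incidence matrix has the same kernel as $\bD_{E_i}$. Let $G$ be the disjoint union of these graphs and of one isolated edge for every other element, including those of $F$. Then $G$ has girth at least $g$, and $\ker\bD_G\subseteq\ker\bD$. Its rank is at most $|F|+\sum_ir(E_i)+5n/g\le\rank\bD+8n/g$. \qed

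\noindent{\bf Bounding $\lambda(G)$:} From now on, every path or cycle $P$ comes with a direction of traversal. Let $s_e=1$ if $P$ follows the orientation of $e$, and $s_e=-1$ otherwise. Call $P$ {\em open} if $X_e\in\eX_0$ and $Y_e=(1+s_e)/2$ for all $e\in P$. Its {\em gain} is
\[
w(P)=\sum_{e\in P}s_e\ell(X_e).
\]
Flipping the bits on an open path multiplies $p(\bX,\bY)$ by $\e^{w(P)}$. It changes $\bD_G\bY$ only at the two ends, by $+1$ and $-1$.

Define a distribution on $\eX_0$ by $Q(x)=\sqrt{p(x,0)p(x,1)}/B$. For both signs $s$ we have $p(x,(1+s)/2)\,\e^{s\ell(x)/2}=BQ(x)$. Hence, for any function $f$,
\begin{equation}\label{eq:tilt}
\E\left[{\bf1}\{P\mbox{ open}\}\,\e^{w(P)/2}f(\bX_P)\right]=B^{|P|}\,\E_Qf(\bX_P),
\end{equation}
where under $\E_Q$ the $X_e$ are i.i.d.\ with law $Q$. The same holds for any subset of the edges of $P$.

\begin{lemma}\label{lem:flip}
Let $G$ have at most $n$ edges. Let $j$ be such that $\beta=3\e^{2-j/2}\le1/2$, and put $t=\lceil\beta n\rceil$. Suppose that, with probability at least $\beta$, there are $t$ edge-disjoint open paths, each of gain at least $j$. Then the equivocation of $\bD_G$ is at least $t(\beta-\e^{-t})$.
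\end{lemma}
\pf Let ${\cal Z}$ be the set of all sums of $t$ vectors of the form ${\bf1}_u-{\bf1}_v$, with $u,v\in V$. Since $|V|\le2n$ and $t\le n$,
\[
|{\cal Z}|\le\binom{2n+t}{t}^2\le(3\e/\beta)^{2t}=\e^{(j-2)t}.
\]
Write $\bar p(\bx,\bu)=\Pr\{\bX=\bx,\bD_G\bY=\bu\}$. Let ${\cal E}$ be the set of pairs $(\bx,\by)$ that have $t$ such paths and also satisfy $p(\bx,\by)\ge\e^{-t}\bar p(\bx,\bD_G\by)$. For $(\bx,\by)\in{\cal E}$, let $\bu=\bD_G\by$, and let $\by'$ be the result of flipping the paths. Then
\[
\bar p(\bx,\bu)\le\e^tp(\bx,\by)\le\e^{(1-j)t}p(\bx,\by')\le\e^{(1-j)t}\sum_{\bz\in{\cal Z}}\bar p(\bx,\bu+\bz).
\]
Summing over the distinct pairs $(\bx,\bu)$ that arise gives $\Pr\{{\cal E}\}\le\e^{(1-j)t}|{\cal Z}|\le\e^{-t}$. So, with probability at least $\beta-\e^{-t}$, the posterior probability of the true word is below $\e^{-t}$. The equivocation is the mean of the negative logarithm of this posterior probability. \qed

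\begin{lemma}\label{lem:paths}
For every $\Lambda_*>1/B$ there is a $\gamma>0$ with the following property. For each $A\ge1$ and each sufficiently large $L$, there are $\delta>0$ and $n_0$ such that $\bD_G$ has equivocation at least $\delta n$ whenever $n\ge n_0$, $\Lambda\ge\Lambda_*$, and

(i) $G$ has at most $n$ edges and girth greater than $2L$,

(ii) for all $k\ge0$, at most $A\Lambda^k$ non-backtracking walks of length $k$ start at any vertex,

(iii) $a_L(G)\ge n\Lambda^L\e^{-\gamma L}$.
\end{lemma}
\pf We may assume that $\ell$ is not constant on $\eX_0$. Otherwise, also give Zorba the output of an independent binary symmetric channel with input $Y$ and crossover probability $b<1/2$. This cannot raise the equivocation. It makes $\ell$ nonconstant and multiplies $B$ by $2\sqrt{b(1-b)}$, which preserves $\Lambda_*B>1$ for $b$ close to $1/2$.

Put
\[
M=\max_{\eX_0}|\ell|,\qquad\theta=\min\left\{\frac12,\frac{\ln(\Lambda_*B)}{M}\right\},\qquad\e^{4\gamma}=\E_Q\e^{\theta\ell(X)}\cdot\E_Q\e^{-\theta\ell(X)}.
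\]
The Cauchy-Schwarz inequality is strict here, so $\gamma>0$.

By (i), the $a_L(G)$ non-backtracking walks of length $L$ are paths. For such a path $P$, let $W(P)\in[0,ML]$ be the largest gain of a subpath, the empty one included. Using independent coins, {\em mark} each open path $P$ of length $L$ with probability
\[
\pi(P)=\alpha(\Lambda B)^{-L}\exp\left(\tfrac12w(P)-(\tfrac12-\theta)W(P)\right),\qquad\alpha=\frac1{2A^2L^3}.
\]
This is at most $\alpha$, because $w\le W$ and $\e^{\theta M}\le\Lambda B$. Call a marked path {\em isolated} if it shares no edge with another marked path.

Condition on the source symbols on $P$ and on $P$ being marked. If another open path $P'$ shares an edge with $P$, then by (i) they meet in a single subpath $J$, of some length $k\ge1$. They traverse $J$ in the same direction, since both are open. Use $W(P')\ge w(J)$, and apply (\ref{eq:tilt}) to the edges of $P'\setminus J$. The conditional probability that $P'$ is marked is then at most
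\[
\alpha(\Lambda B)^{-L}B^{L-k}\e^{\theta w(J)}\le\alpha\Lambda^{-(L-k)}.
\]
There are at most $L^2$ choices of $J$. By (ii), each lies in at most $LA^2\Lambda^{L-k}$ paths $P'$. So $P$ is isolated with conditional probability at least $1-\alpha A^2L^3=1/2$.

Another application of (\ref{eq:tilt}) now gives
\begin{equation}\label{eq:weight}
\E\sum_{P\ {\rm isolated}}\e^{W(P)/2}\ \ge\ \frac\alpha2\Lambda^{-L}\sum_P\E_Q\e^{\theta W(P)}\ \ge\ \frac\alpha2\Lambda^{-L}\sum_P\E_Q\e^{\theta w(P)}\ \ge\ \frac\alpha2\,n\,\e^{\gamma L}.
\end{equation}
For the last step, pair each path with its reverse. The two expectations have product $\e^{4\gamma L}$, so their average is at least $\e^{2\gamma L}$. Then apply (iii).

Let $N_j$ be the number of isolated paths with $j\le W(P)<j+1$. Take $L$ so large that $\alpha\e^{\gamma L}\ge12\e^{5/2}(ML+1)$. By (\ref{eq:weight}), some integer $j\in[0,ML]$ satisfies $\E N_j\ge2\beta n$, where $\beta=3\e^{2-j/2}$. Since $N_j\le n$, it follows that $\beta\le1/2$ and $\Pr\{N_j\ge\beta n\}\ge\beta$. The paths counted by $N_j$ are edge-disjoint, and each contains an open subpath of gain at least $j$. So Lemma~\ref{lem:flip} applies. As $\beta\ge3\e^{2-ML/2}$, it gives the stated linear bound. \qed

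We can now prove Theorem~\ref{thm:structure}, by lowering the growth rate in a bounded number of rounds. Let $\Lambda_*=1/B+1/g$, and take $\gamma$ from Lemma~\ref{lem:paths}. Fix an integer $\Delta\ge\max\{\Lambda_*,6/\epsilon\}$. Put $\Lambda_i=\Delta\e^{-(i-1)\gamma/2}$, and let $s$ be the last index with $\Lambda_s\ge\Lambda_*$. Set $A_1=1$. For $i=1,\ldots,s$, choose $L_i$ so that Lemma~\ref{lem:paths} applies with $A=A_i$ and so that $\Delta\e^{-\gamma L_i/2}\le\epsilon/(3s)$. Then set $A_{i+1}=(\Delta/\Lambda_{i+1})^{L_i}$. None of these constants depends on $n$.

Apply Lemma~\ref{lem:graph} with a large enough girth, and then split to degree $\Delta$. For large $n$ this gives a $(2\epsilon/3)$-refinement $G_1$ whose girth exceeds $g$ and every $2L_i$. It satisfies (ii) with $(A_1,\Lambda_1)$. The equivocation of any subgraph of $G_1$ is at most that of $\bD_n$, as one sees by revealing the bits on the other edges.

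Suppose that a subgraph $G_i$ satisfies (ii) with $(A_i,\Lambda_i)$, where $i\le s$. By Lemma~\ref{lem:paths} and (\ref{eq:equiv}), condition (iii) fails for large $n$. Hence at most $n\e^{-\gamma L_i/2}$ vertices start more than $\Lambda_{i+1}^{L_i}$ non-backtracking walks of length $L_i$. Delete all edges at these vertices to obtain $G_{i+1}$. At most $\epsilon n/(3s)$ edges are lost. Cutting walks into blocks of length $L_i$ shows that $G_{i+1}$ satisfies (ii) with $(A_{i+1},\Lambda_{i+1})$.

After $s$ rounds we have $\lambda(G_{s+1})\le\Lambda_{s+1}<\Lambda_*$. Detaching all the deleted edges from $G_1$ gives the required $\epsilon$-refinement. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Theorem~\ref{thm:structure} and Lemma~\ref{lem:cost} give $\RTU\ge\Phi_q(B)$. For the reverse inequality we must turn a graph in $\eG_g(B)$ into a reliable sequence of nearly the same rate.

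An {\em $N$-lift} of $G$ replaces each vertex by $N$ copies. It replaces each edge by a perfect matching between the copies of its ends, with the inherited orientation.

\begin{lemma}\label{lem:lift}
Let $0<\epsilon<1$, and suppose that $(1-\epsilon)B\lambda(G)<1$. For every $\eta>0$ and all large $N$, there is an $N$-lift of $G$ in which detaching at most a fraction $6\epsilon$ of the edges gives a code with probability of error at most $3\eta$.
\end{lemma}
\pf Suppose the decoder of a graph code fails. Then the LP has a binary vertex $\by'\ne\bY$ that is at least as good as $\bY$. The circulation $\bY-\by'$ decomposes into edge-disjoint open cycles, and one of these has nonnegative gain. By (\ref{eq:tilt}), a given cycle of length $k$ is open with nonnegative gain with probability at most $B^k$.

Choose the matchings of the lift independently and uniformly. We claim that the expected number of rooted, directed cycles of length $k$ is at most $a_k(G)$. Such a cycle projects to a closed walk in $G$ that does not backtrack, even at its root. Fix such a walk. Suppose it visits each vertex $v$ exactly $k_v$ times and uses each edge $e$ exactly $k_e$ times. Every visit uses two different edges, so $k_e\le k_v$ for $e\ni v$, and $\sum_{e\ni v}k_e=2k_v$. We may assume that all $k_v\le N$. The expected number of cycles above the walk is at most
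\[
\prod_v(N)_{k_v}\Big/\prod_e(N)_{k_e},\qquad\mbox{where }(N)_k=N(N-1)\cdots(N-k+1).
\]
Since $(N)_k^{1/k}$ decreases with $k$, we have $(N)_{k_v}\le\prod_{e\ni v}(N)_{k_e}^{1/2}$. The ratio is therefore at most $1$, which proves the claim.

Choose $k_0$ with $\sum_{k\ge k_0}a_k(G)((1-\epsilon)B)^k\le\eta$. Detach each edge independently with probability $\epsilon$, and detach one edge from every cycle shorter than $k_0$. The expected probability of error is at most $\eta$. The expected number of short cycles is bounded independently of $N$, so for large $N$ the expected fraction of detached edges is at most $2\epsilon$. By Markov's inequality, in some outcome both quantities are at most three times these bounds. \qed

A lift can change the rate. The next lemma, proved in the Appendix, shows that the change is small when the girth is large.

\begin{lemma}\label{lem:local}
For all $q$, $\Delta$ and $\epsilon>0$ there is a $g$ with the following property. If $G$ has maximum degree at most $\Delta$ and girth at least $g$, then $|R_q(\tilde G)-R_q(G)|\le\epsilon$ for every lift $\tilde G$ of $G$.
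\end{lemma}

Fix $\epsilon\in(0,1)$, and choose $\Delta$ with $(2/\Delta)\log(1+\Delta)\le\epsilon$. Take $g$ large enough for Lemma~\ref{lem:local} and for $(1-\epsilon)(1+B/g)<1$. Pick a graph in $\eG_g(B)$ of rate at most $\Phi_q(B)+\epsilon$, and split it to degree $\Delta$. By Lemma~\ref{lem:cost} this costs at most $\epsilon$ in rate.

Now apply Lemma~\ref{lem:lift}, letting $\eta\to0$ slowly as $N\to\infty$. Pad with boundedly many isolated edges to cover all block lengths. The result is a reliable sequence of asymptotic rate at most $\Phi_q(B)+9\epsilon$. Hence $\RTU=\Phi_q(B)$.

Finally, erasing $Y$ with probability $B/\sigma$ gives Bhattacharyya coefficient $B$. \qed

\section{Proof of Theorem~\ref{thm:asym}}\label{sec:asym}

Write $U_v$ for the component of $\bD_G\bY$ at the vertex $v$.

\medskip\noindent{\bf Upper bounds:} There are $d$-regular graphs of arbitrarily large girth~\cite{ES}. They have $\lambda=d-1\le1/B$, and they have $2/d$ vertices per edge. For $q=1/2$ we have $H(U_v)=H_d$, which gives $\Phi_{1/2}(B)\le2H_d/d$. In general, $U_v$ is an integer random variable of variance $\sigma^2d$. The maximum entropy bound gives
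\[
\Phi_q(B)\le\frac1d\log\left(2\pi\e\left(\sigma^2d+\frac1{12}\right)\right)=B\log\frac{2\pi\e\sigma^2}{B}+O\left(B^2\log\frac1B\right).
\]

\noindent{\bf Lower bounds:} Apply the chain rule, and then condition on all the bits at a vertex $v$. This gives
\begin{equation}\label{eq:peel}
H(\bD_G\bY)\ge H(U_v)+H(\bD_{G-v}\bY).
\end{equation}
For large $g$, each $G\in\eG_g(B)$ has $\lambda(G)<d$, so each of its nonempty subgraphs has a vertex of degree at most $d$. The sequence $H_k$ is concave. Indeed, $H_k-H_{k-1}=I(Y_1;Y_1+\cdots+Y_k)$ for uniform bits, and this is nonincreasing by data processing. Thus $H_k\ge kH_d/d$ for $k\le d$. Repeated use of (\ref{eq:peel}) gives $\Phi_{1/2}(B)\ge H_d/d$.

This argument credits each edge to only one of its ends. To obtain the sharp constant we must credit it to both.

We use two facts about a sum $K$ of independent Bernoulli variables with variance $s^2>0$; see~\cite{Pitman}. Its law is log-concave. Also,
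\[
\sup_k\left|s\Pr\{K=k\}-\phi\left(\frac{k-\E K}{s}\right)\right|\le\frac Cs,
\]
where $\phi$ is the standard normal density and $C$ is an absolute constant. It follows that, uniformly as $s\to\infty$,
\begin{equation}\label{eq:llt}
H(K)\ge\tfrac12\log(2\pi\e s^2)-o(1).
\end{equation}
To see this, write $H(K)-\log s=-\sum_k\Pr\{K=k\}\log(s\Pr\{K=k\})$. For large $s$ all terms are nonnegative. Those within any fixed number of standard deviations of the mean form a Riemann sum for $-\int\phi\log\phi$ over that range.

\begin{lemma}\label{lem:entropy}
Fix $q$. Uniformly over triangle-free graphs with all degrees in $[\Lambda^{1/2},\Lambda^2]$, as $\Lambda\to\infty$,
\[
H(\bD_G\bY)\ge\sum_v\left(\tfrac12\log(2\pi\e\sigma^2d_v)-o(1)\right).
\]
\end{lemma}
\pf Put each vertex into a set $S$ independently with probability $\Lambda^{-1/4}$. By the Chernoff bound, a given vertex has fewer than $\Lambda^{1/4}/2$ neighbors in $S$ with probability at most $\exp(-\Lambda^{1/4}/8)$. Add all neighbors of such vertices to $S$. For large $\Lambda$, some outcome has $|S|\le2\Lambda^{-1/4}|V|$, with every vertex having at least $\Lambda^{1/4}/2$ neighbors in $S$. Fix this set. By the chain rule,
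\begin{equation}\label{eq:chain}
H(\bD_G\bY)\ge\sum_{v\notin S}H\left(U_v\,\middle|\,U_u:u\notin S\cup\{v\}\right).
\end{equation}

Fix $v\notin S$. Call an edge {\em hidden} if it is incident with $v$, or if it joins a neighbor of $v$ to a vertex of $S$. Let $\eF$ consist of the bits on all other edges and the values $U_u$ at all neighbors $u$ of $v$. Then $\eF$ determines the conditioning variables in (\ref{eq:chain}).

There are no triangles, so distinct neighbors of $v$ have disjoint sets of hidden edges. Given $\eF$, the bits $Y_{uv}$ are therefore independent. Each is observed only through $Y_{uv}+K_u$, where $K_u$ is, up to a shift, a sum of at least $\Lambda^{1/4}/2$ independent Bernoulli variables of variance $\sigma^2$.

By unimodality, the total variation distance between $K_u$ and $K_u+1$ is $\max_k\Pr\{K_u=k\}=o(1)$. The conditional variances $\operatorname{Var}(Y_{uv}|\eF)$ are thus independent variables in $[0,1/4]$ with means $\sigma^2-o(1)$. By Chebyshev's inequality, their sum is at least $(\sigma^2-o(1))d_v$ with probability at least $1-d_v^{-1/2}$. Now (\ref{eq:llt}) gives
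\[
H(U_v|\eF)\ge\tfrac12\log(2\pi\e\sigma^2d_v)-o(1).
\]
The vertices of $S$, omitted in (\ref{eq:chain}), account for only $O(|S|\log\Lambda)=o(|V|)$ of the claimed sum. \qed

Let $\Lambda=1/B+1$, and fix constants $0<c<c'<2\pi\e\sigma^2$. By Lemma~\ref{lem:cost}, splitting to degree $\lfloor\Lambda^2\rfloor$ raises the rate by only $o(B)$. It is therefore enough to prove the following for large $\Lambda$. Every triangle-free graph $G$ with $n$ edges, maximum degree at most $\Lambda^2$ and $\lambda(G)\le\Lambda$ satisfies
\begin{equation}\label{eq:goal}
H(\bD_G\bY)\ge n\log(c\Lambda)/\Lambda .
\end{equation}

We use induction on $n$, the case $n=0$ being trivial. If some vertex has $1\le d_v<\Lambda^{1/2}$, then $H(U_v)\ge H(Y)\ge d_v\log(c\Lambda)/\Lambda$, and (\ref{eq:peel}) completes the step. Otherwise Lemma~\ref{lem:entropy} gives
\[
\frac{H(\bD_G\bY)}n\ge\sum_v\frac{d_v}{2n}f(\ln d_v),\qquad f(x)=\e^{-x}\log(c'\e^x).
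\]
For large $\Lambda$, the function $f$ is convex and decreasing on $[\frac12\ln\Lambda,\infty)$. By Theorem~\ref{thm:ahl},
\[
\sum_v\frac{d_v}{2n}\ln d_v\le\ln\Lambda+\xi,\qquad\xi=\frac1{\Lambda^{1/2}-1}.
\]
Jensen's inequality bounds the rate from below by $f(\ln\Lambda+\xi)\ge\e^{-\xi}\log(c'\Lambda)/\Lambda$. This proves (\ref{eq:goal}), since $\xi\log\Lambda\to0$.

Finally, $\log(c\Lambda)/\Lambda=B\log(c/B)+o(B)$, and $c$ may be taken arbitrarily close to $2\pi\e\sigma^2$. \qed

\section{Measurements and the gap: Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

Apply Lemma~\ref{lem:lift} to the complete graph $K_{d+1}$, for which $\lambda=d-1\le1/B$. This gives reliable codes of rank at most $(2/d+6\epsilon+o(1))n$. Hence $\mTU\le2/d$.

Now let $G\in\eG_g(B)$ have $n$ edges. Remove pendant edges one at a time. Each removal lowers both the number of edges and the rank by one. What remains has, say, $n'$ edges and at most $n'/g$ components. By Theorem~\ref{thm:ahl} it has at least $2n'/(1+1/B+1/g)$ vertices. The rank of an incidence matrix is the number of vertices less the number of components, so
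\begin{equation}\label{eq:rank}
\rank\bD_G\ge\left(\frac2{1+1/B+1/g}-\frac1g\right)n .
\end{equation}
Together with Theorem~\ref{thm:structure}, this gives $\mTU\ge2B/(1+B)$.

Suppose now that $X$ and $Y$ are dependent. Take a reliable sequence, and let $G\in\eG_g(B)$ be an $\epsilon$-refinement of its $n$-th code. For large $g$, (\ref{eq:rank}) gives $|V|\ge Bn$. So at least half of the vertices have degree at most $4/B$. Among these we can greedily choose $Bn/(2+8/B)$ or more pairwise nonadjacent vertices.

For a chosen $v$, let $\bX_v$ be the side information on its edges. The pairs $(U_v,\bX_v)$ are independent. Each has positive mutual information, because for $e\ni v$ the covariance of $U_v$ and $\E[Y_e|X_e]$ is $\pm\operatorname{Var}(\E[Y|X])\ne0$. Only finitely many joint laws occur. Thus $I(\bD_G\bY;\bX)\ge cn$, for a constant $c>0$ that depends only on the source. By (\ref{eq:equiv}),
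\[
H(\bD_G\bY)=H(\bD_G\bY|\bX)+I(\bD_G\bY;\bX)\ge n\left(H(Y|X)+c-o(1)\right).
\]
Letting $\epsilon\to0$ in Lemma~\ref{lem:cost} gives $\RTU\ge H(Y|X)+c$. \qed

\section{Conclusion}\label{sec:conc}

If the decoding polytopes of a real Slepian-Wolf code are required to be integral, the Bhattacharyya coefficient replaces the conditional entropy as the measure of side information. Incidence matrices are then asymptotically optimal, so the best TU codes can be decoded by a minimum cost flow computation. We have no closed form for $\Phi_q(B)$ at a general fixed $B$, and we have not treated larger alphabets for $Y$.

The converse does not extend to matrices for which (\ref{eq:lp}) succeeds with high probability although the polytope has fractional vertices. Expander matrices with $O(k\log(n/k))$ rows and column weight $O(\log(n/k))$ recover all $k$-sparse vectors by $\ell_1$ minimization~\cite{BGIKS}. Applied to $\bY-\bX$ in the binary symmetric example, they give rate $O(p\log^2(1/p))$. The square root in $\sqrt p\log(1/p)$ is thus a cost of integrality, and is not inherent in LP decoding.

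\appendix[Proof of Lemma~\ref{lem:local}]

We add a little noise to the measurements and show that the posterior of an edge is then determined locally. The recursion below is the usual cavity recursion. Its monotonicity under log-concave vertex weights is the property exploited by Salez~\cite{Salez}.

Let $\tilde U_v=U_v+Z_v$, where the $Z_v$ are independent integers with $\Pr\{Z_v=z\}\propto\tau^{|z|}$. For any graph with $n$ edges,
\[
0\le H(\bU)-I(\bY;\tilde\bU)=H(\bU|\tilde\bU)\le2nH(Z_v).
\]
Fix $\tau\in(0,1)$ with $2H(Z_v)\le\epsilon/2$. Order the edges of $G$, and order those of $\tilde G$ by their projections, breaking ties arbitrarily. In either graph,
\[
I(\bY;\tilde\bU)=\sum_e\left(H(Y)-H(Y_e\,|\,\tilde\bU,\bY_{<e})\right).
\]
It suffices to show that the term for an edge $e$ of $G$ is within $\epsilon/2$ of the term for each of its lifts.

Let $V_\rho$ be the set of vertices within distance $\rho$ of an end of $e$. Call an edge {\em inner} if both its ends lie in $V_\rho$. Let $\bY_{\rm out}$ denote the bits on the other edges. Let $\eF$ consist of $(\tilde U_v)_{v\in V_\rho}$ and the bits on the inner edges that precede $e$. Then
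\begin{equation}\label{eq:sandwich}
H(Y_e|\eF,\bY_{\rm out})\le H(Y_e|\tilde\bU,\bY_{<e})\le H(Y_e|\eF).
\end{equation}
If $g>2\rho+4$, then $V_{\rho+1}$ induces a tree, and the corresponding neighborhood of any lift of $e$ is an isomorphic ordered, oriented tree. So the right side of (\ref{eq:sandwich}) is the same for $e$ and for its lifts. It remains to show that the two sides of (\ref{eq:sandwich}) are uniformly close for large $\rho$.

Condition on $\eF$ and $\bY_{\rm out}$, and root the tree at $e$. At a vertex $v$, let $b_f=Y_f$ if the incidence entry of the edge $f$ is $+1$, and let $b_f=1-Y_f$ if it is $-1$. The likelihood of $\tilde U_v$ is proportional to $\psi(\sum_{f\ni v}b_f)$, where $\psi(k)=\tau^{|k-k_0|}$. Since the sum lies in $[0,\Delta]$, we may take $k_0\in\{0,\ldots,\Delta\}$.

Let $K$ be the sum of the $b_f$ over the child edges of $v$. The log-likelihood ratio that $v$ passes to its parent edge is
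\[
F=\ln\frac{\E\psi(K+1)}{\E\psi(K)},\qquad|F|\le\ln(1/\tau).
\]
Here the revealed $b_f$ are constants. The others are independent Bernoulli variables with log-odds $\eta_f=\pm\ln\frac q{1-q}-F_f$, where $F_f$ is the message from the other end of $f$. The $\eta_f$ therefore range over a fixed compact box.

For $i=0,1$, let $\E_i$ denote expectation after reweighting by $\psi(K+i)$. Then $\partial F/\partial\eta_f=\E_1b_f-\E_0b_f$. The law of $K-b_f$ is log-concave, so $\E[b_f|K]$ is nondecreasing in $K$. The ratio $\psi(K+1)/\psi(K)$ is nonincreasing. Hence every derivative is at most zero, and
\[
\sum_f\left|\frac{\partial F}{\partial\eta_f}\right|=\E_0K-\E_1K .
\]
Let $c_k=\Pr\{K=k\}$. The law of $K+1$ under $\E_1$ is proportional to $c_{k-1}\psi(k)$, and the law of $K$ under $\E_0$ is proportional to $c_k\psi(k)$. Since $c_{k-1}/c_k$ is nondecreasing, the first law stochastically dominates the second. They have different supports, so $\E_0K-\E_1K<1$. There are finitely many possible functions $F$. By compactness, the sum of the absolute derivatives is at most some $\zeta=\zeta(q,\Delta,\tau)<1$.

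For fixed $\eF$, the bits $\bY_{\rm out}$ enter only through the messages from depth $\rho$. Changing them therefore changes the posterior log-odds of $Y_e$ by at most $4\zeta^\rho\ln(1/\tau)$. The posterior given $\eF$ alone is a mixture of these posteriors, so its log-odds lie in the same range. Binary entropy is a uniformly continuous function of the log-odds. Hence the two sides of (\ref{eq:sandwich}) differ by at most $\epsilon/2$ once $\rho$ is large in terms of $q$, $\Delta$ and $\epsilon$. \qed

\begin{thebibliography}{99}

\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' {\em IEEE Trans. Inform. Theory}, vol.~19, pp.~471--480, 1973.

\bibitem{DJL} B.~K. Dey, S.~Jaggi, and M.~Langberg, ``\,`Real' Slepian-Wolf codes,'' arXiv:0810.1424, 2008.

\bibitem{Schrijver} A.~Schrijver, {\em Theory of Linear and Integer Programming}. Wiley, 1986.

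\bibitem{Oxley} J.~Oxley, {\em Matroid Theory}, 2nd ed. Oxford University Press, 2011.

\bibitem{Seymour} P.~D. Seymour, ``Decomposition of regular matroids,'' {\em J. Combin. Theory Ser. B}, vol.~28, pp.~305--359, 1980.

\bibitem{AHL} N.~Alon, S.~Hoory, and N.~Linial, ``The Moore bound for irregular graphs,'' {\em Graphs Combin.}, vol.~18, pp.~53--57, 2002.

\bibitem{DZ} L.~Decreusefond and G.~Z\'emor, ``On the error-correcting capabilities of cycle codes of graphs,'' {\em Combin. Probab. Comput.}, vol.~6, pp.~27--38, 1997.

\bibitem{TZ} J.-P. Tillich and G.~Z\'emor, ``Optimal cycle codes constructed from Ramanujan graphs,'' {\em SIAM J. Discrete Math.}, vol.~10, pp.~447--459, 1997.

\bibitem{NZ} P.~Nelson and S.~H.~M. van Zwam, ``The maximum-likelihood decoding threshold for cycle codes of graphs,'' arXiv:1504.05225, 2015.

\bibitem{Apte} A.~Apte, S.~Chakrabarti, A.~Gu, S.~P. Jordan, O.~Parekh, R.~Shaydulin, J.~Watkins, N.~Yosri, and A.~Zalcman, ``Cycle codes and decoded quantum interferometry,'' arXiv:2609.40036, 2026.

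\bibitem{Kashyap} N.~Kashyap, ``A decomposition theory for binary linear codes,'' arXiv:cs/0611028, 2006.

\bibitem{GGW} J.~Geelen, B.~Gerards, and G.~Whittle, ``The highly connected matroids in minor-closed classes,'' arXiv:1312.5012, 2013.

\bibitem{DWXY} J.~Ding, Y.~Wu, J.~Xu, and D.~Yang, ``The planted matching problem: Sharp threshold and infinite-order phase transition,'' arXiv:2103.09383, 2021.

\bibitem{ES} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' {\em Wiss. Z. Univ. Halle, Math.-Nat.}, vol.~12, pp.~251--257, 1963.

\bibitem{Pitman} J.~Pitman, ``Probabilistic bounds on the coefficients of polynomials with only real zeros,'' {\em J. Combin. Theory Ser. A}, vol.~77, pp.~279--303, 1997.

\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' in {\em Proc. 46th Allerton Conference}, 2008.

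\bibitem{Salez} J.~Salez, ``Weighted enumeration of spanning subgraphs in locally tree-like graphs,'' {\em Random Structures Algorithms}, vol.~43, pp.~377--397, 2013.

\end{thebibliography}

\end{document}
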